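# Cold Start under Auction Dynamics: Nearly Tight Trade-offs between Regret and Bid Manipulation

Claude

*Autonomous unpublished manuscript*

## Abstract

A pay-per-click platform learns the click-through rate of a new ad from the impressions that the ad wins. An advertiser who can change her bid therefore influences what the platform learns. We ask how much welfare must be given up to limit the profit from such manipulation.

We use the position-based model with known visibilities and risk-neutral advertisers whose values may change over time. A mechanism is $\varepsilon$-truthful if the expected gains from misreporting over $T$ rounds, summed over advertisers, are at most $\varepsilon$. For a fixed page and a fixed number of ads, at least one of which is left unseen in each round, the minimax welfare regret is
$$\widetilde\Theta\big(\min\{T^{2/3},\ \sqrt T+T/\varepsilon\}\big).$$
Tolerating a gain of $T^{1/3}$ thus does not improve the regret exponent, and square-root regret forces a square-root gain.

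When the lower half of the slots have equal visibility, we also determine the dependence on the number of ads and on the visibilities, up to logarithms. The lower bound covers randomized mechanisms with arbitrary payments. The intermediate regime is attained by a UCB auction with a finite probation period and occasional retroactive price corrections, which may exceed the bids or be negative.

## 1 Introduction

A platform ranks ads by bid times estimated click-through rate (CTR). A new ad has no reliable estimate and acquires one only by being shown. Soboleva et al. [1] treat this cold start as a multi-armed bandit (MAB) problem under the position-based model (PBM). Their algorithm, AuctionUCB-PBM, ranks ads by price times an upper confidence bound (UCB). They also suggest confining exploration to the tail of the page. Their analysis takes prices to be fixed and given.

On a real platform advertisers choose their bids and revise them. A bid affects both today's position and the data behind tomorrow's ranking. Existing results leave a gap here. Deterministic auctions that are truthful for every click sequence meet a $T^{2/3}$ regret barrier [2, 3]. Regret $\widetilde O(\sqrt T)$ is possible with randomization if bids are submitted once [4], and with changing bids if advertisers ignore the future [5]. A platform facing forward-looking advertisers and changing bids might hope that a little manipulability buys most of the efficiency of UCB.

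We show that it does not, and we find how much is needed. Let $K$ be the number of ads and $\eta$ the visibility of the last slot. Let $A$ be the total visibility of the page in excess of $\eta$. Define
$$\Phi(K,A)=\min\Big\{AT,\quad K^{1/3}(AT)^{2/3},\quad A\sqrt{T/\eta},\quad \sqrt{KAT}+\frac{KAT}{\varepsilon}\Big\},\tag{1}$$
with $1/0=\infty$. The four terms correspond to no learning, forced exploration, learning from the tail, and learning through the auction.

In the model of Section 3, our results are the following.

- **A lower bound for all mechanisms (Theorem 1).** If the last $\lfloor K/2\rfloor$ slots have equal visibility, every $\varepsilon$-truthful mechanism has regret $\widetilde\Omega(\Phi(K,A))$. This includes every page that displays at most half of the ads. For other pages the bound holds with the loss of a factor $K^2$. Three changes of value per advertiser suffice.
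- **A matching UCB auction (Theorem 2).** For every page, an $\varepsilon$-truthful auction attains the last term of (1) up to logarithms. The same bound holds for its revenue shortfall against the Vickrey–Clarke–Groves (VCG) auction with known CTRs. Its bills include random corrections, and individual rationality holds only in expectation and up to $\varepsilon$.
- **The trade-off (Theorem 4).** For pages with a flat lower half, or for fixed $K$, the minimax regret is (1) up to logarithms. No combination of the ways of learning improves on the best single one by more than these factors.

For one slot of visibility one and $T\ge K$, the answer is as follows, up to logarithms.

| Tolerated gain | Minimax regret |
|---|---|
| $0\le\varepsilon\le K^{2/3}T^{1/3}$ | $K^{1/3}T^{2/3}$ |
| $K^{2/3}T^{1/3}\le\varepsilon\le\sqrt{KT}$ | $KT/\varepsilon$ |
| $\varepsilon\ge\sqrt{KT}$ | $\sqrt{KT}$ |

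## 2 Related Work

Three lines of research bear on the problem.

*Cold start and PBM.* Lagrée et al. [12] study PBM bandits with known visibilities, and [1] adds per-click prices. Neither models strategic bidding.

*Truthful MAB mechanisms.* Devanur and Kakade [2] prove a $T^{2/3}$ lower bound for revenue, and Babaioff, Sharma and Slivkins [3] prove one for welfare. Their main results concern deterministic mechanisms that are truthful for every click realization. They do not cover general truthfulness in expectation. With one-time bids that weaker requirement allows $\widetilde O(\sqrt T)$ regret [4], even for adversarial clicks [7].

Feng, Liaw and Zhou [5] obtain $\widetilde O(\sqrt T)$ revenue regret with changing values and myopic advertisers. Our incentive condition is a quantitative version of their global incentive compatibility. Gatti et al. [6] give multi-slot mechanisms with $\widetilde O(T^{2/3})$ regret and ask whether truthfulness in expectation can do better. Theorem 1 answers this negatively for welfare regret with changing values, when there are more ads than visible slots.

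*Approximate truthfulness.* Asymptotically truthful learning mechanisms appear in [9, 10], in models where agents report their own feedback. A trade-off between regret and incentive violations in information acquisition is proved in [11]. The closest algorithm to ours is the approximately truthful frozen-payment UCB of Chen, Feng and Zhao [8] for procurement. It freezes payment estimates after bid-independent exploration and keeps updating the allocation. Ours freezes the allocation index after bid-dependent exploration and settles prices afterwards. We know of no earlier determination of the trade-off over all pay-per-click mechanisms.

We borrow several tools. The cycle inequality is an approximate form of Rochet's cyclic monotonicity [13], which was applied to MAB mechanisms in [14]. The change of measure is standard [17]. The prices are those of the laddered auction [15]. The estimator uses a Bernoulli race [16]. Correcting payments on a rare, importance-weighted event follows [3, 4].

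## 3 Problem Formulation

### 3.1 Preliminaries

There are $K\ge2$ ads, one per advertiser, $K$ slots, and a known horizon $T\ge2$. The slots have known visibilities $1\ge\gamma_1\ge\dots\ge\gamma_K\ge0$. A page with $L<K$ places has $\gamma_l=0$ for $l>L$. Put
$$\eta=\gamma_K,\qquad A_j=\sum_{l\le j}(\gamma_l-\eta),\qquad A=A_K,\qquad \Lambda=\ln(KT).$$
We assume $A>0$, since otherwise all rankings are equivalent. The letters $c,C$ denote positive absolute constants, and $\lesssim$ hides such a constant.

### 3.2 MAB Setting

#### 3.2.1 Setting

An instance consists of CTRs $\theta_k\in[0,1]$ and values per click $v_k(t)\in[0,1]$. It is fixed in advance and unknown to the platform.

In round $t$ the advertisers bid $b_k(t)\in[0,1]$. The mechanism then assigns the $K$ ads to the $K$ slots, using the current bids, the past and its own randomness. Write $x_k(t)$ for the visibility given to ad $k$. Given the past and the ranking, the clicks $X_k(t)$ are independent Bernoulli variables with means $x_k(t)\theta_k$.

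Payments may be any integrable functions of the complete transcript, and may be negative. The utility of advertiser $k$ is the expectation of $\sum_tv_k(t)X_k(t)$ minus her payment.

#### 3.2.2 Regret and manipulation gain

For a score vector $s\ge0$ with sorted entries $s_{(1)}\ge\dots\ge s_{(K)}$, let $W(s)=\sum_l\gamma_ls_{(l)}$. A ranking with visibility vector $x$ has *loss*
$$d(s)=W(s)-\langle s,x\rangle .$$
The *regret* is the expected total loss under truthful bidding, at the scores $s_k=\theta_kv_k(t)$. This is the regret of [1] with the price $P_k$ replaced by $v_k(t)$.

Let $G_k(\theta,v)\ge0$ be the supremum of the utility that advertiser $k$ gains by deviating while the others bid truthfully. Her strategy may depend on $\theta$, on $v$, and on everything that happened in earlier rounds. A mechanism is **$\varepsilon$-truthful** if
$$\sum_kG_k(\theta,v)\le\varepsilon\quad\text{for every instance.}$$
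Bounding each gain separately changes $\varepsilon$ by at most a factor $K$. Let $R^*(\varepsilon)$ be the infimum of the worst-case regret over $\varepsilon$-truthful mechanisms.

#### 3.2.3 Rankings and prices

Fix a ranking and scores $s$. For $m<K$, let $\Delta_m=\gamma_m-\gamma_{m+1}$ and let $S_m$ be the set of ads in the top $m$ slots. Define
$$d_m=\sum_{l\le m}s_{(l)}-\sum_{k\in S_m}s_k,\qquad L_m(z)=\sum_{k\in S_m}(z-s_k)_++\sum_{k\notin S_m}(s_k-z)_+ .$$

Let $s^{-k}_{(m)}$ be the $m$-th largest score among ads other than $k$, and put $Q_{k,l}=\sum_{m=l}^{K-1}\Delta_ms^{-k}_{(m)}$. When $s_k=q_kb_k$ for positive weights $q$, the weighted VCG price per click in slot $l$ is
$$\pi_{k,l}(q)=\frac{Q_{k,l}}{\gamma_lq_k},$$
taken to be zero if $\gamma_l=0$. It does not depend on $b_k$. If ad $k$ occupies slot $l_k$, define its best payoff and its shortfall by
$$V_k(s)=\max_l(\gamma_ls_k-Q_{k,l}),\qquad \ell_k(s)=V_k(s)-(\gamma_{l_k}s_k-Q_{k,l_k}).$$

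**Proposition 1.**

*(a) We have $d(s)\le A\|s\|_\infty$ and $|d(s)-d(s')|\le2A\|s-s'\|_\infty$. If the ranking sorts a vector $s'\ge s$, then $d(s)\le\langle s'-s,x\rangle$.*

*(b) We have $d(s)=\sum_m\Delta_md_m$ and*
$$L_m(z)=d_m+\sum_{l\le m}(z-s_{(l)})_++\sum_{l>m}(s_{(l)}-z)_+ .$$

*(c) We have $V_k(s)=\eta s_k+\sum_m\Delta_m(s_k-s^{-k}_{(m)})_+$ and $\sum_k\ell_k(s)\le2d(s)$. If the ranking sorts $s$, every price charged lies in $[0,b_k]$.*

**Proof.** (a) The vector $x-\eta\mathbf 1$ is nonnegative and sums to $A$. Also $d(s)=\max_{x'}\langle s,x'-x\rangle$, where $x'$ ranges over rankings. This gives the first two bounds. The third follows from $W(s)\le W(s')=\langle s',x\rangle$.

(b) The first identity is summation by parts. For the second, write $L_m(z)=\sum_k(s_k-z)_++\sum_{k\in S_m}(z-s_k)$ and subtract the same expression for a sorted ranking.

(c) We have $\gamma_ls_k-Q_{k,l}=\eta s_k+\sum_{m\ge l}\Delta_m(s_k-s^{-k}_{(m)})$. The brackets are nondecreasing in $m$, which gives the formula for $V_k$.

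The coefficient of $\Delta_m$ in $\ell_k$ is therefore $(s^{-k}_{(m)}-s_k)_+$ if $k\in S_m$, and $(s_k-s^{-k}_{(m)})_+$ otherwise. Since $s_{(m+1)}\le s^{-k}_{(m)}\le s_{(m)}$, these coefficients sum over $k$ to at most $L_m(s_{(m)})+L_m(s_{(m+1)})=2d_m$.

Finally, if $k$ occupies slot $l$ of a sorted ranking, then $Q_{k,l}\le\gamma_ls_k$. ∎

#### 3.2.4 Arm mean estimator

The law of the usual estimator, clicks divided by effective impressions, depends on the positions held and hence on the bids. We use one whose law does not.

Each ad keeps a *record* of at most $n\le T$ bits. Let $N_k(t)$ be its length before round $t$. While the record is incomplete, toss a fair coin after each round:

- On heads, append $1$ if the ad was clicked.
- On tails, append $0$ with probability $x_k(t)$.

Let $\hat\theta_{k,i}=\phi(\text{mean of the first }i\text{ bits})$, where $\phi(y)=\min\{1,y/(1-y)\}$. Put $r_i=8\sqrt{\Lambda/i}$.

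**Proposition 2.** *Under any bidding strategies, the process can be realized so that each record is a prefix of a tape of $n$ bits drawn in advance. All bits are independent, those of ad $k$ have mean $\theta_k/(1+\theta_k)$, and unread bits are independent of the past. With $\hat\theta_{k,i}$ defined from the tapes:*

*(a) $\mathbb E(\hat\theta_{k,n}-\theta_k)^2\le16\theta_k/n$.*

*(b) The event $\mathcal E=\{|\hat\theta_{k,i}-\theta_k|\le r_i\text{ for all }k\text{ and }i\le n\}$ fails with probability at most $2(KT)^{-7}$.*

*(c) For every $f\ge0$,*
$$\mathbb E\sum_tx_k(t)f(N_k(t))\,\mathbb I\{N_k(t)<n\}\le2\sum_{i=0}^{n-1}f(i).$$

**Proof.** At visibility $x$, a one is appended with probability $x\theta_k/2$ and a zero with probability $x/2$. Equivalently, append the next tape bit with probability $x(1+\theta_k)/2$, and then draw the click and the coins from their conditional law given what was appended.

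The map $\phi$ is $4$-Lipschitz and sends $\theta_k/(1+\theta_k)$ to $\theta_k$. So (a) is a variance bound, and (b) is Hoeffding's inequality with a union bound. For (c), an incomplete record grows with conditional probability at least $x_k(t)/2$, and it leaves each length at most once. ∎

## 4 Limits of Learning under Auction Dynamics

**Theorem 1.** *For every visibility profile, every $\varepsilon\ge0$ and every integer $1\le j\le K/2$,*
$$R^*(\varepsilon)\ \ge\ c\,\Lambda^{-3}\,\Phi(j,A_j)-T\sum_{l>K-j}(\gamma_l-\eta).$$
*This remains true if deviations are restricted to fixed bid sequences, and all value and bid sequences change at most three times.*

The subtracted term vanishes when the last $j$ slots have equal visibility. In particular it vanishes for $j=1$.

**Proof overview.** The full proof is in Appendix A. Consider one slot and two ads, one of which has a known score. Ignore logarithms. Regret $R$ requires the mechanism to resolve score differences of order $\delta=R/T$, which takes about $\delta^{-2}$ impressions.

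Cut time into blocks of that length. An ad that bids zero receives only $O(R)$ impressions. If $R\ll T^{2/3}$, it is therefore still cold at the start of any block.

Now raise its values from zero one block at a time, *starting with the last block*. The mechanism cannot see future bids, so each block is a cold start at the moment it is raised. Then lower all blocks together, which involves only one cold start. Payments cancel around this cycle of value sequences. As a result, the exploration cost of each separate cold start is, on average, at most $\varepsilon$ plus that block's share of $R$.

A second cycle, run in the opposite direction, shows that a good ad must nevertheless be recognized within its first block. Recognizing it costs about $1/\delta$. Hence $\varepsilon\gtrsim T/R$.

## 5 UCB Strategy with a Probation Period

An ad is on *probation* until its record has $n$ bits. Its index is then frozen at
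$$q_k=\hat\theta_{k,n}+r_n .$$
With $i=N_k(t)$, the index is
$$U_k(t)=\begin{cases}2,&i=0,\\ \min\{2,\ \hat\theta_{k,i}+3r_i\},&0<i<n,\\ q_k,&i=n.\end{cases}$$

### 5.1 Regret Analysis

**Theorem 2.** *For every visibility profile and every $\varepsilon>0$, Algorithm 1 with $\bar n=\lfloor\varepsilon^2/(C_0^2K^2\Lambda^3)\rfloor$ is $\varepsilon$-truthful, where $C_0$ is an absolute constant. Its regret is at most*
$$C\Lambda^2\Big(\sqrt{KAT}+\frac{KAT}{\varepsilon}\Big).$$
*Under truthful bidding, the same bound holds for its expected revenue shortfall against VCG with known CTRs, and every advertiser has expected utility at least $-\varepsilon$.*

**Proof overview.** The full proof is in Appendix B. The VCG auction with weights $q$ would be exactly truthful, because bids do not affect the tapes. It would lose about $AT/\sqrt n$ in welfare.

The algorithm imitates this auction while reading the tapes only as needed. Its total loss *at the weights $q$* is about $K\sqrt n$, however long it runs. Once clicks are billed at the prices $\pi(q)$ in expectation, Proposition 1(c) turns this loss into a bound on the sum of all gains.

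### 5.2 Algorithm

A *free round* shows a uniformly random ranking and charges nothing. Some records may remain incomplete, so the prices $\pi(q)$ need not be known. A random audit supplies them. Epochs shrink so that there is always time for an audit.

**Algorithm 1: ProbationUCB-PBM.** Input: a cap $\bar n$.

1. Let $H$ be the number of remaining rounds and set $n=\min\{\bar n,\lfloor AH/(18K)\rfloor\}$. If $n<64\Lambda$, use free rounds until the end.
2. Empty all records and run an *epoch* of $\lfloor H/2\rfloor$ rounds. In each round, sort the ads by $b_k(t)U_k(t)$, charge $\pi_{k,l}(U(t))$ for a click on ad $k$ in slot $l$, and update the records.
3. With probability $\alpha=\min\{1,AH/(Kn^{3/2})\}$, independently of the past, run an *audit*. This consists of $\lceil8Kn/A\rceil$ free rounds, during which the records continue to grow.
4. If an audit took place and all records are complete, add
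$$\big(\pi_{k,l}(q)-\pi_{k,l}(U(t))\big)/\alpha$$
to the price of each click of the epoch, using the bids and slot of that click's round.
5. Return to step 1.

The audit fits because $\lceil8Kn/A\rceil\le9Kn/A\le H/2$. The prices in step 2 lie between zero and the bid. The corrected prices of step 4 need not.

## 6 Learning on Tails and the Complete Trade-off

The tail of the page is a cheap place to learn, as [1] observes. It also matters for incentives, because no bid can reduce an ad's visibility below $\eta$. The following rule uses only this guaranteed exposure.

*Tail learning.* Suppose $\eta>0$. Keep a click in slot $l$ with probability $\eta/\gamma_l$. In round $t$, estimate $\theta_k$ by its number of kept clicks divided by $\eta(t-1)$, or by zero if $t=1$.

The classical alternative is the following [2, 3, 6].

*Forced exploration.* If $AT<K$, use only free rounds. Otherwise start with $T_0=\lceil(KT^2/A)^{1/3}\rceil$ free rounds. Estimate $\theta_k$ by its clicks in those rounds divided by $\bar\gamma T_0$, where $\bar\gamma$ is the mean visibility.

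In every round that is not free, both rules set $q_k=\min\{1,\text{estimate}\}+1/T$, sort by $q_kb_k(t)$, and charge $\pi(q)$.

**Theorem 3.** *For every visibility profile, these mechanisms are $0$-truthful and charge between zero and the bid per click. The better one has regret at most*
$$C\sqrt\Lambda\,\min\{AT,\ K^{1/3}(AT)^{2/3},\ A\sqrt{T/\eta}\}.$$

The proof is standard and is given in Appendix C. We can now state the trade-off.

**Theorem 4.** *If the last $\lfloor K/2\rfloor$ slots have equal visibility, then for every $\varepsilon\ge0$,*
$$c\,\Lambda^{-3}\,\Phi(K,A)\ \le\ R^*(\varepsilon)\ \le\ C\Lambda^2\,\Phi(K,A).$$
*For an arbitrary visibility profile, the same holds with $c/K^2$ in place of $c$.*

**Proof.** Theorems 2 and 3 give the upper bound. For the first lower bound, take $j=\lfloor K/2\rfloor$ in Theorem 1 and use $j\ge K/3$ and $A_j\ge A/2$. For the second, take $j=1$ and use $A_1\ge A/K$. ∎

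For fixed $K$ and $A$ of order one, Theorem 4 reads
$$R^*(\varepsilon)=\widetilde\Theta\Big(\sqrt T+\min\big\{T^{2/3},\ \sqrt{T/\eta},\ T/\varepsilon\big\}\Big).$$
Up to logarithms, a platform that wants regret $R$ with $\sqrt T\le R\ll T^{2/3}$ has two options. It can guarantee every ad a visibility of $T/R^2$, or it can accept a manipulation gain of $T/R$. Either suffices, and one of them is necessary.

## 7 Conclusion

When values change over time, the $T^{2/3}$ cost of a truthful cold start on a page with an invisible tail survives randomization, arbitrary payments and a tolerated gain of $T^{1/3}$. Beyond that point regret falls inversely with the tolerance until it reaches $\sqrt T$. The length of a UCB probation period selects the point on this curve.

Apart from the logarithmic factors, two questions remain. One is the exact dependence on $K$ when the lower half of the page is not flat. The other is whether the intermediate regime can be attained with every realized price between zero and the bid.

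## Appendix A. Proof of Theorem 1

Fix an $\varepsilon$-truthful mechanism. Write $a_l=\gamma_l-\eta$ and $y_k(t)=x_k(t)-\eta\ge0$. Let $\bar R$ be the worst-case regret plus $T\sum_{l>K-j}a_l$. We must show that $\bar R\gtrsim\Lambda^{-3}\Phi(j,A_j)$.

### The market

Among the first $j$ slots, those with $a_l\le a_1/(2j)$ contribute at most $A_j/2$ to $A_j$. The others fall into $O(\Lambda)$ dyadic classes. Hence there are $u\ge0$ and $h\ge1$, with $u+h\le j$, such that $a:=a_{u+h}$ satisfies
$$a_{u+1}\le2a,\qquad A_j/\Lambda\lesssim ha\le A_j .$$

Take $\nu=\min\{\lfloor j/h\rfloor,T\}$ groups of $h$ *test ads*, so that there are $j'=\nu h\le j$ test ads. Give the groups disjoint *periods* of $\tau=\lfloor T/\nu\rfloor$ consecutive rounds. A test ad has value zero outside its period.

All other ads have CTR $1$ and constant values. Exactly $u$ of them have value $1$, and the rest have value $1/4$.

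Put
$$B=a\tau,\qquad\varepsilon_0=\frac{2\varepsilon}{j'},\qquad\mu=\min\Big\{1,\ (\eta T)^{-1/2},\ B^{-1/3},\ \max\{B^{-1/2},1/\varepsilon_0\}\Big\}.$$
Then $j'B\ge haT/2$ and $\mu\ge T^{-1/2}$.

Let $\kappa\le1/16$ be a small positive constant, chosen at the end. Until then, hidden constants do not depend on $\kappa$. Let $\delta=2^{-J}/4$ be the largest power of two not exceeding $\kappa\mu/\Lambda$, and set
$$M=\lceil\delta^2B\rceil,\qquad R_0=\frac{\kappa\delta B}{\Lambda},\qquad\beta=\frac{\kappa J}{\Lambda}.$$
Since $2\le J\le\log_2(\Lambda\sqrt T/\kappa)$, we have $\beta\lesssim\kappa\ln(1/\kappa)$. Since $M\le\tau$, each period splits into consecutive blocks $I_1,\dots,I_M$ of length at most $2\tau/M$.

A test ad has CTR $\theta^\pm=\frac12\pm2\delta$. We describe its value $v$ by the *gap* $g=\theta^\pm v-\frac14$. Every gap in $[-\frac14,\delta]$ corresponds to a value in $[0,1]$. The value $\frac12$ has gap $-\delta$ under $\theta^-$ and gap $\delta$ under $\theta^+$. Define
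$$\rho(g,y)=\begin{cases}|g|\,y,&g\le0,\\ g\,(a-y)_++\frac12(y-2a)_+,&g>0.\end{cases}$$

**Fact 1.** *In any round in which the test gaps lie in $[-\frac14,\delta]$, the loss $d$ of the ranking satisfies*
$$\sum_{k\text{ test}}\rho(g_k,y_k)\le d+\sum_{l>K-j}a_l .$$

**Proof.** Take $z_m=1$ for $m\le u$, $z_m=s_{(m)}$ for $u<m<u+h$, and $z_m=\frac14$ for $m\ge u+h$.

Exactly $u$ scores equal $1$. At most $u+h$ scores exceed $\frac14$, because at most one group is active. At least $K-j\ge u+h$ scores are at least $\frac14$. So $z_m\ge\frac14$ for all $m$, and Proposition 1(b) gives $L_m(z_m)\le d_m+(m-K+j)_+$. Therefore
$$\sum_m\Delta_mL_m(z_m)\le d+\sum_{l>K-j}a_l .$$

Consider a test ad in slot $l$. If $g\le0$, it contributes at least $|g|$ to $L_m(z_m)$ for every $m\ge l$. If $g>0$, it contributes $g$ for $u+h\le m<l$, and at least $\frac12$ for $l\le m\le u$. With the weights $\Delta_m$, its contributions total at least $\rho(g,y)$. ∎

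### Two cycles of value sequences

Let $g_i=-2^{-i}/4$ for $0\le i\le J+1$. Thus $g_0$ corresponds to value zero, and $g_J=-\delta$. Both cycles start and end at the zero sequence and change values only within the ad's period.

*Cycle I.* For $m=M,M-1,\dots,1$ in turn, raise the gap on block $I_m$ through $g_1,\dots,g_{J+1}$. Then lower the gap on the whole period through $g_J,\dots,g_0$.

*Cycle II.* Raise the gap on the whole period to $\delta/2$, and then to $\delta$. For $m=1,\dots,M$ in turn, lower the gap on block $I_m$ from $\delta$ through $g_J,\dots,g_0$.

The cycles have $O(MJ)$ vertices, counted with multiplicity. Each vertex is a value sequence that changes at most three times.

Draw the test ads independently. Each gets a uniform sign and, independently of it, a gap sequence chosen in one of three equally likely ways:

- the zero sequence;
- a constant gap on its period, uniform on $\{g_1,\dots,g_{J+1},\delta/2,\delta\}$;
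- a uniformly random vertex of the two cycles.

Suppose, for a contradiction, that $\bar R\le j'R_0/2$. By Fact 1, fewer than half of the test ads have $\mathbb E\sum_t\rho>R_0$. By $\varepsilon$-truthfulness, fewer than half have $\mathbb EG_k>\varepsilon_0$. Fix a test ad $k$ with
$$\mathbb E\sum_t\rho(g_k(t),y_k(t))\le R_0,\qquad\mathbb EG_k\le\varepsilon_0.\tag{2}$$

From now on we condition on its sign $\omega$ and its sequence, and average over everything else. Define:

- $Z^\omega=\mathbb E\sum_{t\le T}y_k(t)$ under the zero sequence.
- $D^\omega(g)$, the expected sum of $y_k(t)$ over the period under the constant gap $g$.
- $F^\omega_m(g)=\mathbb E\sum_{t\in I_m}y_k(t)$ when the ad bids zero before $I_m$ and has gap $g$ on $I_m$. Put $F^\omega(g)=\sum_mF_m^\omega(g)$.
- $Y$, defined as $F^+(\delta)$ but with $(y_k(t)-2a)_+$ in place of $y_k(t)$.

The last two definitions do not depend on bids after $I_m$, because the mechanism is online.

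Dividing the first bound in (2) by the probabilities of the three kinds of sequence gives
$$Z^\omega\lesssim R_0,\qquad\sum_{i=1}^{J+1}|g_i|D^\omega(g_i)\lesssim JR_0,\qquad Y\lesssim MJR_0,\tag{3}$$
and
$$\delta\,(B-D^+(g))\le CJR_0\quad\text{for }g\in\{\delta/2,\delta\}.\tag{4}$$
For the bound on $Y$, note that the sequence with value zero before $I_m$ and gap $\delta$ on the rest of the period is a vertex of Cycle II.

Let $\Xi=JR_0$ if $M=1$, and $\Xi=J(R_0+M\varepsilon_0)$ if $M\ge2$.

**Fact 2.** *We have $\delta F^-(-\delta)\lesssim\Xi$ and $\delta B\le4\delta F^+(\delta)+C\,\Xi$.*

**Proof.** If $M=1$, then $F=D$ and the claims follow from (3) and (4).

Let $M\ge2$ and fix the sign. For a gap sequence $w$, let $\mathcal U(w)$ be the truthful utility, $G(w)$ the gain, and $x(w)$ the vector of expected visibilities in the $T$ rounds. An advertiser with sequence $w'$ can bid as if it were $w$. Hence
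$$\mathcal U(w')+G(w')\ge\mathcal U(w)+\langle w'-w,x(w)\rangle .$$
Sum this over the steps $w\to w'$ of either cycle. The utilities cancel. The increments sum to zero, so we may replace $x$ by $y=x-\eta\mathbf 1$. By (2),
$$\sum_{w\to w'}\langle w'-w,y(w)\rangle\le\sum_wG(w)\le CMJ\varepsilon_0.\tag{5}$$

In both cycles, whenever a single block is changed, all earlier blocks have value zero. Also $g_{i+1}-g_i=|g_i|/2$ and $g_i-g_{i-1}=|g_i|$. For Cycle I, (5) therefore reads
$$\frac12\sum_{i=0}^J|g_i|F^\omega(g_i)-\sum_{i=1}^{J+1}|g_i|D^\omega(g_i)\le CMJ\varepsilon_0 .$$
With (3), this gives, for both signs,
$$\sum_{i=0}^J|g_i|F^\omega(g_i)\lesssim\Xi.\tag{6}$$
All terms are nonnegative, and the term $i=J$ gives the first claim.

The first step of Cycle II contributes a nonnegative amount to (5). Dropping it, we obtain
$$\frac\delta2D^+(\delta/2)-2\delta F^+(\delta)-\sum_{i=1}^J|g_i|F^+(g_i)\le CMJ\varepsilon_0 .$$
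Now (4) and (6) give the second claim. ∎

### A cold ad cannot be recognized

**Fact 3.** *We have*
$$F^+(\delta)\le F^-(-\delta)+Y+CB\delta\sqrt{\eta T+R_0+F^-(-\delta)/M}.$$

**Proof.** In the experiments defining $F_m^-(-\delta)$ and $F_m^+(\delta)$, the ad submits the same bids: zero before $I_m$ and $\frac12$ on $I_m$. The other ads have the same distribution in both. Only $\theta_k$ differs.

Since $\theta^+\in[\frac12,\frac58]$, one round at visibility $x>0$ contributes Kullback–Leibler divergence at most
$$\frac{(4\delta x)^2}{x\theta^+(1-x\theta^+)}\le86\,\delta^2x .$$
A round at visibility zero contributes nothing.

Under $\theta^-$, the expected total visibility up to the end of $I_m$ is at most $\eta T+Z^-+F_m^-(-\delta)$. By the chain rule and Pinsker's inequality, the two laws of the transcript up to that time have total variation distance at most
$$C\delta\sqrt{\eta T+Z^-+F_m^-(-\delta)}.$$
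Apply this to $\sum_{t\in I_m}\min\{y_k(t),2a\}$, which lies in $[0,4B/M]$. Sum over $m$, and use concavity of the square root and (3). Under $\theta^+$, the part removed by the truncation totals $Y$. ∎

### Completing the proof

Facts 2 and 3, together with (3), give
$$1\lesssim\frac{\Xi}{\delta B}+\frac{MJR_0}{B}+\sqrt{\delta^2\eta T+\delta^2R_0+\frac{\delta\,\Xi}{M}}.\tag{7}$$

We have $JR_0=\beta\delta B$. If $M\ge2$, then $\mu\ge\delta>B^{-1/2}$, so the definition of $\mu$ forces $\mu\varepsilon_0\le1$. In that case $M\le2\delta^2B$, and hence $JM\varepsilon_0\le2\beta\delta B$. Thus $\Xi\le3\beta\delta B$ in all cases.

Using $\delta^3B\le1$ and $\delta^2B\le M\le1+\delta^2B$, we get
$$\frac{\Xi}{\delta B}\le3\beta,\qquad\frac{MJR_0}B\le2\beta,\qquad\delta^2\eta T\le\kappa^2,\qquad\delta^2R_0\le\kappa,\qquad\frac{\delta\,\Xi}M\le3\beta .$$
Since $\beta\lesssim\kappa\ln(1/\kappa)$, inequality (7) fails for a small enough absolute constant $\kappa$. For this $\kappa$,
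$$\bar R>\frac{j'R_0}2\gtrsim\frac{j'B\mu}{\Lambda^2}\gtrsim\frac{A_jT\mu}{\Lambda^3}.$$

It remains to check that $A_jT\mu\gtrsim\Phi(j,A_j)$. If $\nu=T$, then $B\le1$ and $\mu=\min\{1,(\eta T)^{-1/2}\}$, which suffices. Otherwise $j'\ge j/2$, so $B\le2A_jT/j$ and $\varepsilon_0\le4\varepsilon/j$. The four entries of $\mu$, multiplied by $A_jT$, then dominate the corresponding entries of $\Phi(j,A_j)$ up to constants. ∎

## Appendix B. Proof of Theorem 2

The schedule of epochs depends only on the audit coins. Utility earned in free rounds does not depend on the bids. We can therefore condition on the past and analyze one epoch, with parameters $H$ and $n$.

Use the tapes of Proposition 2, and define $q$ from them whether or not they are read in full. The law of $q$ does not depend on any strategy. Since $64\Lambda\le n\le T$, we have
$$r_n\le q_k\le2,\qquad 2/r_n\le\sqrt T.$$

On the event $\mathcal E$ we have $\theta_k\le q_k\le\theta_k+2r_n$. If $0<i<n$, then on $\mathcal E$ also $\theta_k+2r_i\le\hat\theta_{k,i}+3r_i\le\theta_k+4r_i$. Consequently, on $\mathcal E$,
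$$0\le U_k(t)-q_k\lesssim\sqrt{\frac{\Lambda}{N_k(t)+1}}\ \mathbb I\{N_k(t)<n\}.\tag{8}$$

Write $d(t)$, $V_k(t)$ and $\ell_k(t)$ for the quantities of Proposition 1, evaluated at the scores $q_kv_k(t)$ and the ranking actually shown. Sums over $t$ run over the epoch.

### Regret

**Fact 4.** *Under truthful bidding, $\mathbb E\big[\mathbb I_{\mathcal E}\sum_td(t)\big]\lesssim K\sqrt{\Lambda n}$.*

**Proof.** On $\mathcal E$, Proposition 1(a) gives $d(t)\le\sum_kx_k(t)(U_k(t)-q_k)$. Apply (8) and Proposition 2(c). ∎

On $\mathcal E$, the loss at the true scores is at most $d(t)+4Ar_n$. The complement of $\mathcal E$ contributes $O(1)$. The audit costs at most $9\alpha Kn\le9AH/\sqrt n$ in expectation. Since $Kn\le AH$, the regret of the epoch and its audit is at most
$$CAH\sqrt{\Lambda/n}\ \lesssim\ \sqrt\Lambda\,\Big(\frac{AH}{\sqrt{\bar n}}+\sqrt{KAH}\Big).\tag{9}$$

Each epoch reduces $H$ to at most $2H/3$. So there are $O(\Lambda)$ epochs, and (9) sums to $O\big(\sqrt\Lambda\,(AT/\sqrt{\bar n}+\sqrt{KAT})\big)$.

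If $\bar n\ge64\Lambda$, the final free rounds begin when $AH\lesssim K\Lambda$. They cost at most $\min\{AT,CK\Lambda\}\lesssim\sqrt{\Lambda KAT}$. Substituting $\bar n$ gives the stated regret bound.

If $\bar n<64\Lambda$, all rounds are free and $\varepsilon\lesssim K\Lambda^2$. The regret is then at most $AT\lesssim\Lambda^2KAT/\varepsilon$.

### Incentives

**Fact 5.** *If the others bid truthfully, then under any strategy the utility of advertiser $k$ from the epoch, including its price corrections, is within $3\sqrt n$ of*
$$\mathbb E\sum_t\frac{\theta_k}{q_k}\big(V_k(t)-\ell_k(t)\big).$$

**Proof.** *Billing.* In an audit, an incomplete record grows in each round independently with probability at least $A/(2K)$. Without the cap, its expected growth would be at least $4n$. By the Chernoff bound, some record stays incomplete with probability at most $K\exp(-n)$. This holds conditionally on the epoch and the tapes.

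Both $\pi(U(t))$ and $\pi(q)$ lie in $[0,\sqrt T]$. Hence the expected bill is within $K\exp(-n)T^{3/2}\le1$ of the expected bill at the prices $\pi(q)$.

*Dependence between clicks and weights.* Let $l$ be the ad's slot in round $t$, and write $\pi_{k,l}(q)=\psi_t/q_k$. Here $\psi_t\in[0,2]$ depends only on $l$ and on the other ads' bids and tapes. The utility at these prices is
$$\mathbb E\sum_tX_k(t)\big(v_k(t)-\psi_t/q_k\big).$$
Replacing $X_k(t)$ by $x_k(t)\theta_k$ gives exactly the expression in the statement. We bound the error of this replacement.

Condition on the past, the current ranking and the other ads' complete tapes. Then $X_k(t)$ has mean $x_k(t)\theta_k$. The replacement is therefore exact for the value terms. It is also exact for the price terms once the record of $k$ is complete, because $q_k$ is then known.

The remaining error is $|\mathbb E[Z/q_k]|$, where
$$Z=\sum_t\mathbb I\{N_k(t)<n\}\,\big(X_k(t)-x_k(t)\theta_k\big)\,\psi_t .$$
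This is a sum of martingale differences. So $\mathbb EZ=0$, and Proposition 2(c) gives $\mathbb EZ^2\le8\theta_kn$. Moreover,
$$\Big|\frac1{q_k}-\frac1{\theta_k+r_n}\Big|\le\frac{|\hat\theta_{k,n}-\theta_k|}{r_n(\theta_k+r_n)} .$$
By Cauchy–Schwarz and Proposition 2(a),
$$|\mathbb E[Z/q_k]|\le\frac{\sqrt{8\theta_kn}\,\sqrt{16\theta_k/n}}{r_n(\theta_k+r_n)}\le\frac{12}{r_n}\le2\sqrt n .$$
Adding the billing error proves the claim. ∎

The quantity $\mathbb E\sum_t(\theta_k/q_k)V_k(t)$ is the same under every strategy, and $\ell_k(t)\ge0$. So in this epoch any deviation by advertiser $k$ gains at most
$$6\sqrt n+\mathbb E\sum_t\frac{\theta_k}{q_k}\ell_k(t),\tag{10}$$
where the expectation is under truthful bidding.

By Proposition 1(c), $\sum_k\ell_k(t)\le2d(t)$. On $\mathcal E$ we have $\theta_k/q_k\le1$. Off $\mathcal E$ we have $\theta_k/q_k\le\sqrt T$ and $d(t)\le2K$, which contributes $O(1)$. By Fact 4, the sum of (10) over $k$ is $O(K\sqrt{\Lambda n})$.

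Summing over epochs gives, for an absolute constant $C_0$ that does not depend on $\bar n$,
$$\sum_kG_k\le C_0K\Lambda^{3/2}\sqrt{\bar n}\le\varepsilon .$$
Since $V_k(t)\ge0$, truthful utility in an epoch is at least the negative of (10). Total truthful utility is therefore at least $-\varepsilon$.

### Revenue

Revenue equals welfare minus the advertisers' utilities. Under VCG with known CTRs, these utilities total $\sum_kV_k(\theta v(t))$ in round $t$, where the product is taken coordinatewise. It suffices to bound the amount by which our utilities exceed this total.

By Proposition 1(c),
$$\sum_k\big(V_k(s)-\eta s_k\big)=\sum_m\Delta_m\sum_{l\le m}\big(s_{(l)}-s_{(m+1)}\big).$$
Each summand on the left is nonnegative. The right side is $2A$-Lipschitz in the maximum norm, because $\sum_mm\Delta_m=A$. Hence on $\mathcal E$,
$$\sum_k\frac{\theta_k}{q_k}V_k(t)\le\sum_kV_k(\theta v(t))+4Ar_n .$$
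Off $\mathcal E$ the left side is at most $K$.

By Fact 5, the excess utility in an epoch is $O(AHr_n+K\sqrt n)$, which is of the order of (9). In a free round the excess is at most $A$. The revenue shortfall therefore obeys the same bound as the regret. ∎

## Appendix C. Proof of Theorem 3

**Incentives.** Under tail learning, the indicators of kept clicks are independent Bernoulli variables with means $\eta\theta_k$, whatever rankings are shown. Under forced exploration, the data come from free rounds. In both cases the law of the weights $q$ in round $t$ does not depend on any strategy.

Given the past, the expected utility of advertiser $k$ in a round that is not free is at most $(\theta_k/q_k)V_k(qv(t))$. By Proposition 1(c), truthful bidding attains this bound, and prices lie between zero and the bid. Taking expectations and summing over rounds gives $G_k=0$.

**Regret.** Each estimate is a binomial count with mean $\lambda\theta_k$, divided by $\lambda$. Here $\lambda=\eta(t-1)$ under tail learning, and $\lambda=\bar\gamma T_0\ge AT_0/K$ under forced exploration.

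If $\lambda\ge\Lambda$, Bernstein's inequality and a union bound give $\|q-\theta\|_\infty\lesssim\sqrt{\Lambda/\lambda}$ with probability at least $1-1/T$. By Proposition 1(a), the expected loss in a round is therefore $O\big(A\min\{1,\sqrt{\Lambda/\lambda}\}\big)$ for every $\lambda$.

For tail learning, the losses sum to $O(A\sqrt{\Lambda T/\eta})$. For forced exploration with $AT\ge K$, they sum to
$$O\Big(AT_0+AT\sqrt{\Lambda K/(AT_0)}\Big)=O\big(\sqrt\Lambda\,K^{1/3}(AT)^{2/3}\big).$$
Every mechanism has regret at most $AT$, and $AT\le K^{1/3}(AT)^{2/3}$ when $AT<K$. ∎
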